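# The Rate of Convergence of the Matrices in a Class of Double-rank Minimization Algorithms

Claude

*Autonomous unpublished manuscript*

This paper considers the BFGS and DFP algorithms, and those between them, applied with exact line searches to a uniformly convex analytic function of $n\ge2$ variables that is not quadratic. For almost every initial point and initial matrix, the iteration matrices are proved to converge to the inverse Hessian at the minimizer at a doubly exponential rate. The error after $i$ iterations lies between $\exp(-\rho_2^{\,i})$ and $\exp(-\rho_1^{\,i})$ for all large $i$, where $1<\rho_1<\rho_2$ depend only on the function. Nothing is assumed about the search directions. Examples show that exceptional starts exist and that infinite differentiability cannot replace analyticity.

## 1. Introduction

We consider the minimization of a function $F(x)$ of $n\ge2$ variables, with gradient $g(x)$ and Hessian $G(x)$. We suppose that $F$ is uniformly convex, meaning that $G(x)\ge\mu I$ for all $x$ and some $\mu>0$. We denote its minimizer by $x^*$ and put $A=G(x^*)$. From a point $x_i$ and a symmetric positive definite matrix $H_i$ the algorithms form

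$$p_i=-H_ig_i,\qquad x_{i+1}=x_i+t_ip_i, \tag{1.1}$$

where $g_i=g(x_i)$ and $t_i$ minimizes $F$ along the line exactly. They stop if $x^*$ is reached. Let $s_i=x_{i+1}-x_i$ and $y_i=g_{i+1}-g_i$. When a single iteration is discussed we drop the subscript $i$ and write $+$ for $i+1$. The matrix is updated by

$$H_+=VHV^T+\frac{ss^T}{s^Ty}-\phi\,\frac{(VHy)(VHy)^T}{y^THy},\qquad V=I-\frac{sy^T}{s^Ty}, \tag{1.2}$$

where $\phi\in[0,1]$ may vary with $i$. The choice $\phi=0$ gives the BFGS algorithm and $\phi=1$ the DFP algorithm. The quality of $H_i$ is measured by

$$E_i=A^{1/2}H_iA^{1/2}-I. \tag{1.3}$$

Broyden (1970, Theorem 2 and its corollary) proved that if $F$ is quadratic and $\phi=0$, then each iteration either reaches $x^*$ or strictly reduces the Euclidean norm of $E_i$. He expected this to matter for other functions too. Fletcher (1970) showed, again for quadratic functions, that each ordered eigenvalue of $E_i$ moves monotonically towards zero whenever $0\le\phi\le1$.

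For other smooth functions the points are much better understood than the matrices. The points do not depend on $\phi$ (Dixon, 1972), and they converge superlinearly (Powell, 1971) and $n$-step quadratically (Burmeister, 1973). The matrices also converge, as Ge & Powell (1983) proved for unit steps and Stoer (1984) for general step lengths, but the limit need not be $A^{-1}$ (Dennis & Moré, 1974).

Sharper conclusions have required conditions on the steps, such as uniform linear independence (Schuller, 1974; Ritter, 1980; Boggs & Tolle, 1994). Xu & Hu (2026) show that the corresponding estimate for the points can fail without such conditions. Rates for the matrices are also known for modified algorithms that choose the updating directions with the help of the Hessian (Rodomanov & Nesterov, 2021; Kumada, Marumo & Takeda, 2027). We know of no published rate for $E_i$ in the unmodified algorithms, with $F$ non-quadratic and $n\geq3$, that is free of conditions on the steps.

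In this paper we prove that if $F$ is also real-analytic, and is not quadratic, then for almost every pair $(x_0,H_0)$

$$\exp(-\rho_2^{\,i})\le\|E_i\|\le\exp(-\rho_1^{\,i})\quad\text{for all large } i, \tag{1.4}$$

where $1<\rho_1<\rho_2$ depend only on $F$. We first show that the error can remain large only if the iteration stalls, and that the states from which it stalls for long have extremely small volume. We then show that each iteration can weaken a volume estimate by at most a fixed power, and we combine the two facts.

The proof of Theorem 1 adapts the invariant cones of stable manifold theory. Lee, Simchowitz, Jordan & Recht (2016) pulled null sets back along an algorithm in their work on saddle points. Estimates like that of Lemma 4(b) are known for analytic maps (Glazer, Hendel & Sodin, 2022).

## 2. The Matrix Error along a Run

From now on $F$ is analytic, uniformly convex and not quadratic. The algorithms are invariant under affine changes of variable, so we take $x^*=0$ and $A=I$, giving $E=H-I$. Until the corollary in Section 4 we take $\phi=0$.

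A *state* is a pair $z=(x,B)$ with $x\ne0$ and $B=H^{-1}$ positive definite, and a *run* is the sequence that it generates. Volume means Lebesgue measure in $(x,B)$, which has the same null sets as that in $(x,H)$. We write $|\cdot|$ for the Euclidean vector norm and $\|\cdot\|$ for the spectral norm. The singular values of $E$ are $\omega_1(E)\ge\dots\ge\omega_n(E)$, and $\omega_{n+1}=0$. We put

$$r_i=|x_i|,\qquad u_i=s_i/|s_i|,\qquad P_i=I-u_iu_i^T,\qquad \tau_i=|p_{i+1}|/|s_i|.$$

Powell (1971) proved, for uniformly convex $F$ with locally Lipschitz Hessian, that $r_{i+1}/r_i\to0$ in every infinite DFP run. By Dixon (1972) the same holds for BFGS. Hence $|s_i|/r_i\to1$ and $\sum_{l\ge i}r_l=O(r_i)$.

Our first lemma is known in substance, (2.3) being Burmeister's theorem. In Lemmas 1 and 2 the constants may depend on the run.

**LEMMA 1.** *In an infinite run, $H_i$ and $B_i$ are bounded, $\tau_i$ lies between positive multiples of $r_{i+1}/r_i$, and*

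$$E_{i+1}=P_iE_iP_i+O(r_i), \tag{2.1}$$

$$P_iE_iu_i=-\tau_iu_{i+1}+O(r_i),\qquad u_i^Tu_{i+1}=O(r_i), \tag{2.2}$$

$$r_{i+n}=O(r_i^2). \tag{2.3}$$

*Proof.* Let $\bar G$ be the mean of $G$ along the step. Then $y=\bar Gs$, and both $\bar G$ and $\bar G^{-1}$ equal $I+O(r)$. The map $H\mapsto VHV^T+ss^T/s^Ty$ fixes $\bar G^{-1}$, and its linear part preserves order. It therefore preserves the inequalities $a^{-1}\bar G^{-1}\le H\le a\bar G^{-1}$ for any $a\ge1$. Thus $\max(\|H\|,\|B\|)$ grows by a factor of at most $1+O(r_i)$ at iteration $i$, and so is bounded. The assertion about $\tau_i$ follows.

Since $y=|s|(u+O(r))$, we have $V=P+O(r)$ and $ss^T/s^Ty=uu^T+O(r)$, which gives (2.1). Since $g_+^Ts=0$ and $Vp=0$,

$$p_+=-VHg_+=-VHy,\qquad y^Tp_+=0, \tag{2.4}$$

and this gives (2.2).

Now fix $j$, let $e_j=0$, and for $j<l\le j+n$ let

$$e_l=\max_{j\le i<l}\bigl(|E_lu_i|+|u_l^Tu_i|\bigr).$$

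For $j\le i\le l$ we have $E_lP_lu_i=O(e_l)$. By (2.1) and (2.2), both $E_{l+1}u_i$ and $\tau_lu_{l+1}^Tu_i$ are then $O(e_l+r_j)$. Hence $e_{l+1}r_{l+1}=O(e_lr_l+r_j^2)$, and so $e_lr_l=O(r_j^2)$ for $l\le j+n$. The Gram matrix of $u_j,\dots,u_{j+n}$ is singular, so $e_l\ge1/n$ for one such $l$. This proves (2.3). ∎

If we put $\sigma=2^{1/(n+1)}$, the lemma implies that

$$r_i\le\exp(-\sigma^i)\ \text{ for large } i,\qquad \omega_l(E_{i+1})\le\omega_l(E_i)+O(r_i). \tag{2.5}$$

We show next that, while a gap persists among the singular values, the steps almost avoid the large ones.

**LEMMA 2.** *For each infinite run there are $c,C>0$ with the following property. Let $0<\lambda\le1$, $0<\delta\le c\lambda$, $r_j\le\delta^n$ and $1\le\ell\le n$. If*

$$\omega_\ell(E_i)\ge\lambda,\qquad \omega_{\ell+1}(E_i)\le\delta\qquad(j\le i\le j+n),$$

*then $|E_ju_j|\le C\delta$.*

*Proof.* By (2.3), $\tau_j\cdots\tau_{j+n-1}=O(\delta^n)$, so $\tau_l=O(\delta)$ for some $l$ with $j\le l<j+n$. We prove that $E_iu_i=O(\delta)$ for $i=l,l-1,\dots,j$ in turn. By (2.1) and (2.2),

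$$E=E_++(u^TEu)\,uu^T-\tau(uu_+^T+u_+u^T)+O(\delta),\qquad E_+u=O(\delta).$$

If $i=l$, let $\Pi$ be the orthogonal projector onto $u$. If $i<l$, let it be the projector onto the plane of the nearly orthogonal vectors $u$ and $u_+$, and recall that $E_+u_+=O(\delta)$. In either case $E_+\Pi=O(\delta)$, and

$$E=X+Y+O(\delta),\qquad X=\Pi X\Pi,\qquad Y=(I-\Pi)E_+(I-\Pi)=E_++O(\delta).$$

The matrices $X$ and $Y$ act on orthogonal subspaces, and $\omega_\ell(Y)\ge\lambda-O(\delta)$. Hence

$$\min\bigl(\|X\|,\ \lambda-O(\delta)\bigr)\le\omega_{\ell+1}(X+Y)=O(\delta).$$

If $c$ is small this forces $X=O(\delta)$, and so $Eu=O(\delta)$. ∎

Fix $\kappa\ge2$, let $0<\lambda<1$, and put $\varepsilon=\lambda^5$. We say that a state is *stalled at level $\lambda$ for $m$ steps* if its run has the following properties.

(a) $\|E_0\|\ge\lambda$, and for $0\le i\le m$ we have $x_i\ne0$ and $\kappa^{-1}I\le H_i\le\kappa I$.

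(b) For $0\le i<m$, no singular value of $E_i$ lies strictly between $\varepsilon$ and $\lambda$, and

$$r_i\le\varepsilon,\qquad r_{i+1}\le\varepsilon r_i,\qquad |E_ix_i|\le\varepsilon r_i,\qquad \|E_{i+1}-E_i\|\le\varepsilon. \tag{2.6}$$

We denote by $Z(\lambda,m,\delta)$ the Borel set of such states for which also $r_m\le\delta$.

**THEOREM 1.** *There are $C,\lambda_0>0$, depending only on $F$ and $\kappa$, such that for all $\lambda\le\lambda_0$, $m\ge1$ and $\delta>0$*

$$\operatorname{vol}Z(\lambda,m,\delta)\le C\delta\,(4/\lambda)^m.$$

*Proof.* Constants now depend only on $F$ and $\kappa$, and $\lambda$ is small. Take two states of $Z(\lambda,m,\delta)$ with the same $H_0$, and mark the second run by primes. Put

$$d_i=x_i-x_i',\qquad D_i=\|H_i-H_i'\|,\qquad R_i=\max(r_i,r_i').$$

We first show that at each of the $m$ steps

$$|d_++Ed|\le C(\varepsilon|d|+RD), \tag{2.7}$$

$$R_+D_+\le C\varepsilon(|d|+|d_+|+RD). \tag{2.8}$$

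Since $|(E-E')d|\le2RD$, we may interchange the runs if necessary and assume that $R=r$.

The function $g(x)-x$ vanishes at $0$ and has Lipschitz constant $O(\varepsilon)$ on the ball $|x|\le\varepsilon$. By (2.6), therefore, $p=-x+O(\varepsilon r)$, whence $Eu=O(\varepsilon)$ and $t=1+O(\varepsilon)$. The same holds for the second run. Writing $\Delta=\varepsilon|d|+RD$, we obtain

$$p-p'=-H(g-g')-(H-H')g'=-d-Ed+O(\Delta),$$

and so

$$d_+=d+t'(p-p')+(t-t')p=-Ed+(t-t')p+O(\Delta). \tag{2.9}$$

The two line searches give $p^T(g_+-g_+')=(p'-p)^Tg_+'=O(r\Delta)$, while $g_+-g_+'=d_++O(\varepsilon|d_+|)$. Thus $u^Td_+=O(\Delta+\varepsilon|d_+|)$. Multiplying (2.9) by $u^T$ shows that $(t-t')p$ obeys the same bound, and hence so does $d_++Ed$. The term $\varepsilon|d_+|$ can be absorbed, because $|d_+|\le|d_++Ed|+\kappa|d|$. This proves (2.7).

The matrix $H_+$ is a smooth function of $(H,s/r,y/r)$. For both runs this triple lies in the compact set of $(H,\hat s,\hat y)$ satisfying

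$$\kappa^{-1}I\le H\le\kappa I,\qquad \tfrac12\le|\hat s|\le2,\qquad |\hat y-\hat s|\le\tfrac14,$$

on which the function is Lipschitz. Moreover $s/r-s'/r'$ and $y/r-y'/r'$ are $O((|d|+|d_+|)/r)$. Since $R_+\le\varepsilon R$, inequality (2.8) follows.

Now suppose that $d_0$ is an eigenvector of $E_0$ whose eigenvalue has modulus at least $\lambda$. We prove by induction that

$$|E_id_i|\ge\tfrac12\lambda|d_i|,\qquad R_iD_i\le\lambda^3|d_i|. \tag{2.10}$$

This is true for $i=0$. Assume it for some $i<m$, and put $a=|Ed|$. By (2.7), $|d_++Ed|\le C\lambda^2a$. Hence $|d_+|=(1+O(\lambda^2))a$, and in particular $|d_+|\ge\lambda|d|/4$.

The gap in the singular values gives $|E^2d|\ge\lambda(a-\varepsilon|d|)$. Therefore

$$|E_+d_+|\ge|E^2d|-C\lambda^2a\ge(\lambda-C\lambda^2)a\ge\tfrac12\lambda|d_+|.$$

Finally (2.8) gives $R_+D_+\le C\lambda^4|d_+|\le\lambda^3|d_+|$, which completes the induction.

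It follows that $(\lambda/4)^m|d_0|\le|d_m|\le2\delta$. For fixed $H_0$, the admissible points $x_0$ thus lie in the unit ball and meet each line parallel to a certain eigenvector in a set of diameter at most $2\delta(4/\lambda)^m$. Since $B_0$ ranges over a bounded set, Fubini's theorem completes the proof. ∎

## 3. The Dependence on the Initial State

We must transfer the estimate of Theorem 1 from a late iteration to the start. One iteration maps all states into a null set, so this cannot be done directly. We restore the lost dimension by a variation that leaves the points unchanged.

Since $Bs=-tg$ and $-g^Ts=s^Ty$, the BFGS update of $B$ may be written

$$B_+=B+\frac{yy^T-t\,gg^T}{s^Ty}. \tag{3.1}$$

This has two consequences, which underlie Dixon's theorem. In both, the altered matrix is assumed positive definite.

(i) Adding $b\,gg^T$ to $B$ changes neither $x_+$ nor $B_+$, since it only replaces $t$ by $t+b\,s^Ty$.

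(ii) Adding $b\,g_+g_+^T$ to $B$ changes neither $x_+$ nor $t$, since $g_+^Ts=0$. It adds the same matrix to $B_+$.

Let $\hat g_i=g_i/|g_i|$. For a state $z$ whose next two points $x_1,x_2$ are non-zero, and for $b>0$, define the analytic map

$$\Psi(z,b)=(x_1,\ B_1+b\,\hat g_2\hat g_2^T).$$

Given $b_1,b_2,\ldots\in(0,1)$, put $\tilde z_0=z_0$ and $\tilde z_i=\Psi(\tilde z_{i-1},b_i)$. By (i) and (ii), so long as the run has not reached $0$ by iteration $i+1$,

$$\tilde z_i=\bigl(x_i,\ B_i+b_{i-1}\hat g_i\hat g_i^T+b_i\,\hat g_{i+1}\hat g_{i+1}^T\bigr),\qquad b_0=0. \tag{3.2}$$

The ordinary run from $\tilde z_i$ has the points $x_i,x_{i+1},\dots$. Its second matrix is $B_{i+1}+b_i\hat g_{i+1}\hat g_{i+1}^T$, and its later matrices are $B_{i+2},B_{i+3},\dots$.

**LEMMA 3.** *For almost every state $z$, the points $x_1$ and $x_2$ are non-zero, $y_0\ne s_0$, and $\Psi$ is a submersion at $(z,b)$ for every $b>0$.*

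*Proof.* We use the fact that the derivative of a smooth function vanishes almost everywhere on the zero set of the function. The third derivative $T=T(x)$ of $F$ is non-zero almost everywhere, because $F$ is analytic and not quadratic.

(1) Let $\xi$ minimize $F$ on the line through $x$ with direction $v$, and put $y=g(\xi)-g(x)$ and $G=G(x)$. For almost every $(x,v)$, both $\xi$ and $y$ are non-zero.

If $x$ moves in the direction $v$ then $\xi$ stays fixed. The derivative of $y$ is then $-Gv$, and that of the exterior product $y\wedge Gv$ is $y\wedge T[v,v]$. At almost every zero of $y\wedge Gv$ we therefore have

$$Gv\wedge T[v,v]=0.$$

If $T\ne0$, this polynomial equation cannot hold for all $v$. Otherwise the cubic form $T[v,v,v]$ would be constant on the connected ellipsoid $v^TGv=1$ and, being odd, would vanish. Hence $y$ and $Gv$ are independent for almost every $(x,v)$.

The same differentiation shows that $Gv=v$ at almost every solution of $y=\xi-x$. As this would make $y$ and $Gv$ parallel, $y\ne\xi-x$ almost everywhere.

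(2) For $w$ independent of $v$, let $p=w-(y^Tw/y^Tv)v$ be the projection of $w$ onto $y^\perp$ along $v$. By (1), $p^TGv\ne0$ for almost every $(x,v,w)$.

Let $\zeta$ minimize $F$ on the plane through $x$ spanned by $v$ and $w$, and put $h=y^T(\zeta-\xi)$. When $x$ moves in the direction $v$, the derivative of $h$ is $-(Gv)^T(\zeta-\xi)$. At a zero of $h$ the vector $\zeta-\xi$ is a multiple of $p$, and it is non-zero unless $g(\xi)^Tw=0$. So this derivative is non-zero at almost every zero of $h$, and consequently $h\ne0$ almost everywhere.

If the gradient at the minimizer of $F$ on the line $\xi+\mathbb Rp$ were orthogonal to $v$, that minimizer would be $\zeta$, and $h$ would vanish. Applying these facts with $v=p_0$, we see that for almost every $(x_0,p_0)$ and almost every direction $p_1\in y_0^\perp$

$$p_1^TG_0s_0\ne0,\qquad g_2^Ts_0\ne0, \tag{3.3}$$

where $G_0=G(x_0)$. In particular $x_2\ne0$.

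(3) Let $\gamma=\hat g_2^Ts_0$. We show that the matrix

$$J=\begin{bmatrix}B_1-G_0&\gamma\hat g_2\\ g_1^T&0\end{bmatrix}$$

is non-singular for almost every state.

For fixed $x_0$, the map $B_0\mapsto p_0$ is a submersion. On each of its fibres $x_1$ is fixed, and by (3.1) $B_0\mapsto B_1$ is a translation onto an open subset of $\{B_1:B_1s_0=y_0\}$. There, provided $x_1\ne0$, the map $B_1\mapsto p_1=-B_1^{-1}g_1$ is a submersion into $y_0^\perp$. Indeed $p_1$ is independent of $s_0$ by (2.4), so $Dp_1$ ranges over $s_0^\perp$ as $D$ ranges over the symmetric matrices with $Ds_0=0$.

On a fibre of this second map $x_2$ is fixed, and $B_1$ ranges over an open subset of an affine space parallel to $\{D:Ds_0=Dp_1=0\}$. By Fubini's theorem it suffices to show that $\det J$ is a non-zero polynomial on this space whenever (3.3) holds.

Add $\eta\Pi$ to $B_1$, where $\Pi$ projects orthogonally onto the complement of $s_0$ and $p_1$. Use a basis beginning with $s_0,p_1$, and note that $p_1^Ty_0=p_1^Tg_2=g_1^Ts_0=0$. The coefficient of $\eta^{n-2}$ in $\det J$ is then a non-zero multiple of

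$$\det\begin{bmatrix}*&*&\gamma^2\\ -p_1^TG_0s_0&*&0\\ 0&g_1^Tp_1&0\end{bmatrix}=-\gamma^2\,(p_1^TG_0s_0)(g_1^Tp_1)\ne0.$$

(4) Suppose that $J$ is non-singular. For $(x',B')$ near $\Psi(z,b)$, let $\hat g$ be the unit gradient at the point that follows the state $(x',B')$. Consider the equations in $(x,b')$

$$(B'-b'\hat g\hat g^T)(x'-x)=g(x')-g(x),\qquad g(x')^T(x'-x)=0.$$

When $(x',B')=\Psi(z,b)$ they have the solution $(x_0,b)$, with Jacobian $-J$. They therefore have a smooth solution nearby. Put $s=x'-x$, $y=g(x')-g(x)$ and

$$B=B'-b'\hat g\hat g^T-\frac{yy^T-t_0\,g(x)g(x)^T}{s^Ty},$$

where $t_0$ is the step length from $z$. Then $B$ is near $B_0$ and $Bs=-t_0g(x)$. It follows from (3.1) and (ii) that $\Psi((x,B),b')=(x',B')$. Thus $\Psi$ has a smooth local right inverse through $(z,b)$, and is a submersion there. ∎

By the lemma, inverse images of null sets under $\Psi$ are null. By induction, if $Z$ is null then so is the set of $(z_0,b_1,\dots,b_i)$ for which $\tilde z_i$ is defined and lies in $Z$. Take for $Z$ the set of states that reach $0$ within two steps. It follows that *almost every run is infinite*.

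To make this argument quantitative we use globally subanalytic sets, which we call *definable*. They are obtained from polynomial inequalities, and from graphs of analytic functions restricted to closed cubes, by Boolean operations, products and projections. We need three standard facts (van den Dries & Miller, 1996).

- Sets and functions specified by first-order formulae in definable data, such as derivatives, are definable.
- The members of a definable family of sets have a bounded number of connected components.
- A definable function of $\theta$ that tends to zero as $\theta\downarrow0$ is $O(\theta^a)$ for some $a>0$.

Let $\Omega(\kappa)$ be the set of states with $|x|<\kappa$ and $\kappa^{-1}I<B<\kappa I$.

**LEMMA 4.** (a) *If $h$ is definable and positive almost everywhere on a bounded definable set in $\mathbb R^q$, then $\operatorname{vol}\{h<\theta\}=O(\theta^a)$ as $\theta\downarrow0$, for some $a\in(0,1]$.*

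(b) *For each $\kappa$ there are $C$ and $\alpha=\alpha(\kappa)\in(0,\frac12]$ such that, for every Borel set $Z$ of states,*

$$\operatorname{vol}\{(z,b)\in\Omega(\kappa)\times(0,1):\Psi(z,b)\text{ is defined and lies in }Z\}\le C(\operatorname{vol}Z)^\alpha.$$

*Proof.* (a) Let $Y_0=\{0<h<\theta\}$, whose volume tends to zero with $\theta$. The supremum of the sides of the coordinate cubes in $Y_0$, taken as zero if there are none, is definable and tends to zero. So for some $a\in(0,1]$ and some $C$, the set $Y_0$ contains no such cube of side $l=C\theta^a$.

Let $Y_k$ consist of the points from which the segment of length $l$ in the $k$th coordinate direction lies in $Y_{k-1}$. Then $Y_q$ is empty. Each line in that direction meets $Y_{k-1}$ in a bounded number of intervals, so $\operatorname{vol}(Y_{k-1}\setminus Y_k)=O(l)$. Summing over $k$ proves (a).

(b) The points $x_0,x_1,x_2$ stay in a bounded level set of $F$, so $\Psi$ is definable on the domain considered. Let $N$ be the dimension of the space of states, and let $h$ be the largest modulus of the $N\times N$ minors of the derivative of $\Psi$. By Lemma 3 and part (a), $\operatorname{vol}\{h<\theta\}=O(\theta^a)$.

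Consider the set where a given minor has modulus at least $\theta$, and fix the variable that this minor omits. The resulting map of $N$ variables has discrete fibres on that set, and by definability they have bounded size. The change of variables formula shows that the part of the set mapped into $Z$ has volume $O(\theta^{-1}\operatorname{vol}Z)$.

The total volume is thus $O(\theta^a+\theta^{-1}\operatorname{vol}Z)$. If $\operatorname{vol}Z$ is small we take $\theta=(\operatorname{vol}Z)^{1/(1+a)}$, or let $\theta\downarrow0$ if $Z$ is null. Otherwise the bound is trivial. ∎

Let $S=S(\kappa_0,\kappa,i_0)$ be the set of initial states of infinite runs that lie in $\Omega(\kappa_0)$ throughout, and in $\Omega(\kappa)$ from iteration $i_0$ onwards. Define

$$\mu_i(Z)=\operatorname{vol}\{(z_0,b_1,\dots,b_i)\in S\times(0,1)^i:\tilde z_i\in Z\}.$$

**LEMMA 5.** *Let $\alpha=\alpha(\kappa+2)$. There are $c,C>0$ such that, for all $i$ and all Borel sets $Z$ of volume at most one,*

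$$\mu_i(Z)\le C(\operatorname{vol}Z)^{c\alpha^i}.$$

*Proof.* By (3.2), $\tilde z_i\in\Omega(\kappa_i)$, where $\kappa_i$ here denotes $\kappa_0+2$ for $i<i_0$ and $\kappa+2$ thereafter. Suppose that $\mu_i(Z)\le C_i(\operatorname{vol}Z)^{a_i}$ for all $Z$, with $a_i\le1$. This is true for $i=0$ with $C_0=a_0=1$.

Let $Z_b=\{z\in\Omega(\kappa_i):\Psi(z,b)\in Z\}$. Jensen's inequality and Lemma 4(b) give

$$\mu_{i+1}(Z)=\int_0^1\mu_i(Z_b)\,db\le C_i\Bigl(\int_0^1\operatorname{vol}Z_b\,db\Bigr)^{a_i}\le C_iC^{a_i}(\operatorname{vol}Z)^{\alpha(\kappa_i)a_i}.$$

We may thus take $a_{i+1}=\alpha(\kappa_i)a_i$ and $C_{i+1}=C_iC^{a_i}$. Then $a_i\ge c\alpha^i$, and the $C_i$ are bounded because $\sum a_i\le2$. ∎

## 4. The Rate of Convergence

**THEOREM 2.** *Let $n\ge2$, and let $F$ be real-analytic and uniformly convex on $\mathbb R^n$, and not quadratic. There are constants $1<\rho_1<\rho_2$, depending only on $F$, with the following property. For almost every $x_0$ and positive definite $H_0$, the BFGS algorithm with exact line searches does not terminate, and*

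$$\exp(-\rho_2^{\,i})\le\|E_i\|\le\exp(-\rho_1^{\,i})$$

*for all sufficiently large $i$.*

*Proof.* Fix $S=S(\kappa_0,\kappa,i_0)$ and let $\alpha$ be as in Lemma 5. Choose an integer $M\ge2$ with $\alpha\sigma^{M-1}\ge1$, and put $L=M^{n(n+1)+1}$. We use Theorem 1 with $\kappa_0+2$ in place of $\kappa$.

For a large integer $k$ define the thresholds

$$\theta_a=\exp(-6^a\sigma^{k/2}),\qquad a=0,\dots,n.$$

For $0\le a<n$ and $0\le q\le n(n+1)$ put

$$j=M^qk,\qquad m=(M-1)j-n,\qquad \lambda=\theta_a/3,\qquad Z_{kaq}=Z\bigl(\lambda,m,\exp(-\sigma^{j+m})\bigr).$$

(1) *Let $z_0\in S$, and let $k$ be large enough, depending on $z_0$. If $\|E_{Lk}\|>\theta_0$, then there are $a$ and $q$ such that $\tilde z_j\in Z_{kaq}$ whenever $b_{j-1},b_j\le\lambda^6$.*

By (2.5), for a suitable $C$ the numbers

$$w_l(i)=\omega_l(E_i)+C\sum_{h\ge i}r_h$$

are non-increasing in $i$. So, therefore, is the number $N_a(i)$ of indices $l\le n$ with $w_l(i)>\theta_a$. The vector $(N_0,\dots,N_n)$ can change at most $n(n+1)$ times, and is thus constant on one of the intervals $j\le i\le Mj$.

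These intervals end no later than $Lk$, so on the chosen one $1\le N_0\le\dots\le N_n\le n$. Hence $N_a=N_{a+1}=\ell\ge1$ for some $a<n$. By (2.5), for $i\ge k$ the number $r_i$ is smaller than any fixed power of $\theta_n$ once $k$ is large. It follows that

$$\omega_\ell(E_i)\ge2\lambda,\qquad \omega_{\ell+1}(E_i)\le\theta_{a+1}=(3\lambda)^6\qquad(j\le i\le Mj).$$

Lemma 2 now gives $E_iu_i=O(\lambda^6)$ for $j\le i\le j+m$. By Lemma 1 and the identity $x_i=x_{i+1}-s_i$, each of

$$r_{i+1}/r_i,\qquad |E_ix_i|/r_i,\qquad \|E_{i+1}-E_i\|$$

is also $O(\lambda^6)$.

If $b_{j-1},b_j\le\lambda^6$, the ordinary run from $\tilde z_j$ has the same points, and its matrices differ from the original ones by $O(\lambda^6)$. Since $\varepsilon=\lambda^5$, the state $\tilde z_j$ is stalled at level $\lambda$ for $m$ steps when $k$ is large. The bound on $r_{j+m}$ comes from (2.5), and the assertion is proved.

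(2) *The upper bound.* Since $m\log(4/\lambda)=O(j\sigma^{k/2})$ and $j\ge k$, Theorem 1 gives, for large $k$,

$$\operatorname{vol}Z_{kaq}\le\exp(-\tfrac12\sigma^{Mj-n}).$$

By the choice of $M$ we have $\alpha^j\sigma^{Mj}\ge\sigma^k$. Lemma 5 therefore yields

$$\lambda^{-12}\mu_j(Z_{kaq})\le C\exp(C\sigma^{k/2}-c\sigma^k). \tag{4.1}$$

Let $f_{kaq}(z_0)$ be $\lambda^{-12}$ times the measure of the set of $(b_1,\dots,b_j)$ for which $\tilde z_j\in Z_{kaq}$. Its integral over $S$ is the left side of (4.1), which is summable over $k,a,q$. Thus $\max_{a,q}f_{kaq}(z_0)\to0$ for almost every $z_0\in S$.

In the situation of (1), however, this maximum is at least one. Hence for almost every $z_0\in S$

$$\|E_{Lk}\|\le\exp(-\sigma^{k/2})\quad\text{for all large }k.$$

By (2.5), $\|E_i\|\le2\exp(-\sigma^{k/2})$ for $Lk\le i<L(k+1)$. The upper bound follows with $\rho_1=\sigma^{1/(3L)}$.

(3) *The lower bound.* For a state $z$ let $h(z)=|y-s|/|y|$, where $s$ and $y$ belong to the step from $z$. This function is definable on $\Omega(\kappa_0+2)$, and is positive almost everywhere by Lemma 3. It depends only on the points, so $h(\tilde z_i)=h(z_i)$. With $\rho_2=2/\alpha$, Lemmas 4(a) and 5 give

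$$\operatorname{vol}\{z_0\in S:h(z_i)<\exp(-\rho_2^{\,i})\}\le C\exp(-c\,2^i).$$

By the Borel–Cantelli lemma, almost every $z_0\in S$ belongs to only finitely many of these sets. Since $H_{i+1}y_i=s_i$, we have

$$\|E_{i+1}\|\ge h(z_i), \tag{4.2}$$

and the lower bound follows.

(4) *The constants depend only on $F$.* Almost every run is infinite, and by Lemma 1 it then starts in $S(\kappa_0,\kappa_0,0)$ for some integer $\kappa_0$. Part (2) therefore shows that $E_i\to0$ for almost every start. Hence almost every start belongs to one of the countably many sets $S(\kappa_0,2,i_0)$. For all of these $\alpha=\alpha(4)$, and $\rho_1,\rho_2$ are determined by $\alpha$ and $n$. ∎

**Corollary.** *After $\rho_1$ is decreased if necessary, Theorem 2 holds with the same exceptional set for every choice of the parameters $\phi_i\in[0,1]$, and so for the DFP algorithm. It holds in the Euclidean matrix norm as well as the spectral norm.*

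*Proof.* Let $H_i'$ be generated from the same start with parameters $\phi_i$. Put $a_i=g_i^TH_i'g_i$ and $c_i=g_i^TH_ig_i$, so that $a_0=c_0$.

Suppose that the points agree up to $x_i$ and that $H_i'-H_i$ is a multiple of $p_ip_i^T$. Then the two algorithms take the same step. Since $Vp=0$ and $g_+^Tp=0$, equations (1.2) and (2.4) give $y^TH'y=a_i+c_{i+1}$ and

$$H_{i+1}'=H_{i+1}-\phi_i\frac{p_{i+1}p_{i+1}^T}{a_i+c_{i+1}}.$$

Thus $a_{i+1}\ge a_ic_{i+1}/(a_i+c_{i+1})>0$, the induction continues, and

$$1/a_i\le\sum_{l\le i}1/c_l=O(r_i^{-2}).$$

By Lemma 1,

$$\|H_{i+1}'-H_{i+1}\|=O(r_{i+1}^2/r_i^2)=O\bigl((\|E_i\|+r_i)^2\bigr).$$

The upper bound therefore holds for $H_i'$ with any smaller $\rho_1>1$, and this change also absorbs the factor $\sqrt n$ between the two norms. Inequality (4.2) holds for every $\phi$, which gives the lower bound. ∎

Consequently, for almost every start, the number of iterations after which the matrix error remains below $\epsilon$ is of exact order $\log\log(1/\epsilon)$ as $\epsilon\to0$. The constants in this statement depend only on $F$.

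## 5. Examples

Theorem 2 applies, for instance, to non-trivial logistic regression problems with a positive definite quadratic penalty. The following examples concern the necessity of its restrictions.

**Example 1.** *Exceptional starts exist, even among infinite runs.* The construction is of the kind used by Dennis & Moré (1974). Let $F_1$ be a function of two variables satisfying the hypotheses of Theorem 2, and let $F(\xi,\eta)=F_1(\xi)+\frac12\eta^2$. Start with $\eta=0$ and $H_0=\operatorname{diag}(H',h)$, where $h\ne1$.

All the vectors $s_i$ and $y_i$ lie in the plane $\eta=0$, so the entry $h$ is never altered. For almost every $(\xi_0,H')$ the run is infinite, yet $\|E_i\|\ge|h-1|$ for all $i$.

**Example 2.** *The initial matrix cannot be prescribed arbitrarily.* Let $F=\frac12|x|^2+|x|^4$ and $H_0=hI$ with $h\ne1$. For every $x_0\ne0$ the first line search reaches the minimizer, and $H_1$ acts as multiplication by $h$ on $x_0^\perp$.

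**Example 3.** *Infinite differentiability is not enough.* Let $Q=\frac12|x|^2$, and let $\psi$ be infinitely differentiable, supported in the unit ball and equal to $Q$ near the origin. For small $c>0$ the function $F=Q+c\psi$ is uniformly convex, with $x^*=0$ and $A=(1+c)I$.

Choose $H_0$ with distinct eigenvalues, and $x_0$ with a non-zero component along each eigenvector. By the classical quadratic theory, the algorithm applied to $Q$ takes exactly $n$ steps and ends with $H_n=I$. Scale $x_0$ so that $x_0,\dots,x_{n-1}$ lie outside the closed unit ball.

The gradients of $F$ and $Q$ agree at these points and at $x_n=0$, so the run for $F$ is the same. It ends with $E_n=cI$. The conditions on $(x_0,H_0)$ are open, so the conclusion fails on a set of positive measure.

## 6. Discussion

The quadratic theory appears in the proof through equation (2.1). With its error term omitted, this equation says that each iteration compresses $E$ to the complement of the step, which is the reason for Broyden's inequality. Compression alone gives no rate, because the steps may avoid a direction in which the error is large.

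Theorem 1 shows that such avoidance is unstable. An error of size $\lambda$ allows a displacement in the neglected direction to shrink only by a factor of about $\lambda$ per iteration, whereas the points converge doubly exponentially. A long stall therefore requires the current point to be placed with doubly exponential precision. Lemma 5 shows that this precision outweighs any concentration of volume produced by the earlier iterations, provided that the stall lasts a sufficiently large multiple of their number.

The same comparison explains the restriction to exact line searches. The argument depends on (2.3), and we make no claim for other step-length rules.

## 7. Conclusions

With exact line searches, on a uniformly convex analytic function that is not quadratic, the BFGS and DFP algorithms and those between them recover the inverse Hessian from almost every start. They do so at a doubly exponential rate, and the lower bound shows that no faster type of rate holds.

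Several questions remain. The constant $\rho_1$ given by the proof is very close to one, and we have not determined the exact order of convergence. The iteration from which (1.4) holds depends on the start and is not estimated. Nor have we proved that $\|E_i\|$ eventually decreases at every single iteration, as it does for quadratic functions.

## References

Boggs, P. T. & Tolle, J. W. 1994 *SIAM J. Optim.* **4**, 262.

Broyden, C. G. 1970 *J. Inst. Maths Applics* **6**, 222.

Burmeister, W. 1973 *Z. angew. Math. Mech.* **53**, 693.

Dennis, J. E. & Moré, J. J. 1974 *Maths Comput.* **28**, 549.

Dixon, L. C. W. 1972 *Math. Program.* **2**, 383.

van den Dries, L. & Miller, C. 1996 *Duke Math. J.* **84**, 497.

Fletcher, R. 1970 *Comput. J.* **13**, 317.

Ge, R.-P. & Powell, M. J. D. 1983 *Math. Program.* **27**, 123.

Glazer, I., Hendel, Y. I. & Sodin, S. 2022 *Integrability of pushforward measures by analytic maps.* arXiv preprint.

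Kumada, J., Marumo, N. & Takeda, A. 2027 arXiv:2612.45875.

Lee, J. D., Simchowitz, M., Jordan, M. I. & Recht, B. 2016 *Proc. Mach. Learn. Res.* **49**, 1246.

Powell, M. J. D. 1971 *J. Inst. Maths Applics* **7**, 21.

Ritter, K. 1980 *Numer. Math.* **35**, 293.

Rodomanov, A. & Nesterov, Y. 2021 *SIAM J. Optim.* **31**, 785.

Schuller, G. 1974 *Numer. Math.* **23**, 181.

Stoer, J. 1984 *Numer. Math.* **44**, 37.

Xu, J. & Hu, J. 2026 arXiv:2611.02719.
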